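# A Turán Theorem for Stochastic Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a given number of side observations can reduce regret in a $K$-armed stochastic bandit with a fixed undirected feedback graph and independent rewards in $[0,1]$. If an arm reveals $D$ arms on average, counting itself, then every policy has worst-case regret $\Omega(\sqrt{TK\ln(2D)/D})$ for $T\ge (K/D)^3\ln(2D)$. Disjoint cliques attain this rate, so up to a constant they are the best graph with their number of edges. On every regular graph and at every horizon, the optimal Bayesian regret under the least favourable exchangeable (or i.i.d.) prior is $\Theta(\min\{T,\sqrt{TK\ln(2D)/D}\})$, whatever the clique cover or independence number. For a single planted arm and a bound on the maximum degree, we also find the extremal constant, $\sqrt{4/27}$, in the limit of large $D$, large $K/D$ and long horizons. Finally, Thompson sampling can miss the entire gain. On disjoint complete bipartite graphs of any degree $d\ge2$, and for any $T\ge K$, some i.i.d. prior gives it Bayesian regret $\Omega(\sqrt{KT})$.

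## 1 Introduction

In a bandit problem with graph feedback, the arms are the vertices of a graph, and playing an arm also reveals the rewards of its neighbours. Tossou, Dimitrakakis, and Dubhashi (2017) analysed Thompson sampling in this model, under the name TS-N. They bounded its Bayesian regret by

$$\sqrt{\tfrac12\,\chi(\overline G)\,\mathbb H\,T},\tag{1.1}$$

where $\chi(\overline G)$ is the clique cover number and $\mathbb H\le\ln K$ is the prior entropy of the optimal arm. They left lower bounds as an open question.

Later work replaced $\chi(\overline G)$ by the independence number, which governs the worst case at long horizons up to logarithmic factors. However, the experiments of Tossou et al. raise two questions that this does not answer.

First, their synthetic graphs are specified by a number of edges, and different graphs with the same number are compared. How small can the regret be for a given number of edges, and which graph makes the best use of them?

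Second, their priors do not refer to the graph. Their algorithm gives every arm the same Beta prior, and their simulations draw the means without regard to the edges. The standard lower bound instead places all the good arms on a maximum independent set. Does the structure of the graph still matter when the prior cannot be aligned with it?

For long horizons, we answer the first question with an analogue of Turán's theorem: up to a constant, nothing is better than disjoint cliques. When the cliques are large, neither a better algorithm nor a different graph of the same maximum degree can improve on (1.1) by more than a factor of $1.84$ asymptotically (Remark 4.2).

We answer the second question for regular graphs. Under exchangeable priors, all regular graphs of a given order and degree are equally hard up to a universal constant, although their clique cover numbers range from $K/D$ to at least $K/2$. They are not equally hard for TS-N. On some of them (1.1) is nearly tight for TS-N, while another policy does better by a factor of order $\sqrt{D/\ln D}$.

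## 2 Setting

### 2.1 The stochastic bandit model

There is a set $\mathcal V$ of $K\ge2$ arms. An *instance* assigns to each arm $a$ a distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. Given the instance, rewards are independent across arms and rounds. A policy plays $A_t$ in round $t$, and its regret is

$$\mathcal L=\sum_{t=1}^T(\mu_*-\mu_{A_t}),\qquad \mu_*=\max_a\mu_a .$$

The Bayesian regret $\mathbb E\,\mathcal L$ also averages over an instance drawn from a prior. We write $h_t$ for the history of the first $t$ rounds. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**Definition 2.1 (Symmetric priors).** A prior is *exchangeable* if it is invariant under all permutations of the arms. It is *i.i.d.* if the $\nu_a$ are drawn independently from a common law.

**Definition 2.2 (Planted prior).** Let $U\subseteq\mathcal V$ and $0<\Delta\le\frac14$. The *planted prior on $U$* draws $A^*$ uniformly from $U$. The arm $A^*$ is Bernoulli$(\frac12+\Delta)$, the other arms of $U$ are Bernoulli$(\frac12)$, and arms outside $U$ always pay $0$.

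Let $\kappa=\mathrm{kl}(\frac12+\Delta,\frac12)$ and $\kappa'=\mathrm{kl}(\frac12,\frac12+\Delta)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Pinsker's inequality and the identity $\kappa+\kappa'=\Delta\ln\frac{1+2\Delta}{1-2\Delta}$ give

$$\ln\tfrac{1+2\Delta}{1-2\Delta}\le5\Delta,\qquad \kappa+\kappa'\le5\Delta^2,\qquad 2\Delta^2\le\kappa,\kappa'\le3\Delta^2 .\tag{2.1}$$

Moreover, $\kappa=(2+o(1))\Delta^2$ as $\Delta\to0$.

### 2.2 The graph feedback model

The arms are the vertices of a fixed undirected graph $G$. The set $\mathcal N_a$ consists of $a$ and its neighbours, and playing $a$ reveals the current rewards of all arms in $\mathcal N_a$. In a $d$-regular graph, each play thus reveals $D=d+1$ rewards. By independence, we may suppose that each arm has an infinite *tape* of i.i.d. rewards, and that each observation reads the next entry.

**Definition 2.3 (Optimal regret).** For a class of priors, the optimal regret is

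$$\sup_{\text{prior}}\ \inf_{\text{policy}}\ \mathbb E\,\mathcal L,$$

where the policy may depend on $G$, $T$ and the prior. We denote it by $R_{\rm iid}(G,T)$, $R_{\rm ex}(G,T)$ and $R_{\rm all}(G,T)$ for i.i.d., exchangeable and arbitrary priors respectively. For planted priors on $\mathcal V$, with $\Delta$ ranging over $(0,\frac14]$, we write $R_{\rm pl}(G,T)$.

Both $R_{\rm iid}$ and $R_{\rm pl}$ are at most $R_{\rm ex}$, which is at most $R_{\rm all}$. In turn, $R_{\rm all}$ is at most the worst-case expected regret of any policy. Our results are stated in terms of

$$\Phi(K,D,T)=\min\left\{T,\ \sqrt{\frac{TK\ln(2D)}{D}}\right\}.$$

## 3 Related work and our contribution

Mannor and Shamir (2011) introduced graph feedback and proved an $\Omega(\sqrt{\alpha T})$ lower bound for $T\ge374\alpha^3$, where $\alpha$ is the independence number. Caron et al. (2012) and Buccapatnam, Eryilmaz, and Shroff (2014) gave gap-dependent bounds for stochastic rewards. The bound (1.1) builds on Russo and Van Roy (2016), and Liu, Zheng, and Shroff (2018) improved it by replacing $\chi(\overline G)$ with $\alpha$. Lykouris, Tardos, and Wali (2020) gave frequentist bounds for TS-N. They also observed that on a star it soon stops playing the informative centre, so that its regret does not scale with the domination number.

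Kocák and Carpentier (2023) determined the minimax regret of every graph up to polylogarithmic factors. Eldowa et al. (2023) proved the upper bound $O(\sqrt{\alpha T(1+\ln(K/\alpha))})$. The closest work to ours is that of Chen, He, and Zhang (2023). They showed that on disjoint cliques of sizes $m_1,m_2,\dots$, some policy has expected regret at most

$$C\sqrt{T\textstyle\sum_i\ln(m_i+1)}\tag{3.1}$$

for every $T$ and every reward sequence in $[0,1]$. They also proved, for large $T$, a lower bound of the same form for any graph containing disjoint vertex sets of sizes $m_i$ with no edges between them.

For a general graph of average degree $D-1$, Turán's (1941) inequality $\alpha\ge K/D$ yields only $\Omega(\sqrt{TK/D})$. The lower bound of Chen et al. does not readily supply the missing logarithm. In a graph with no clique of size four, their sum is $O(\alpha)$ by Ramsey's theorem. That route would therefore require $\alpha=\Omega(K\ln D/D)$ for such graphs, the bound conjectured by Ajtai et al. (1981). Our proof uses no independent sets.

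**Contributions.** For fixed undirected graphs and independent rewards, we prove the following.

1. Every graph of average degree $D-1$ has $R_{\rm all}\ge c\,\Phi$ when $T\ge(K/D)^3\ln(2D)$, and disjoint cliques match this (Theorem 4.2).
2. Every graph of maximum degree at most $D-1$ has $R_{\rm iid}\ge c\,\Phi$, and every graph of minimum degree at least $D-1$ has $R_{\rm ex}\le C\Phi$ (Theorems 4.1 and 5.1). These hold at all horizons and determine both quantities, up to constants, on all regular graphs.
3. Among graphs of a given maximum degree, disjoint cliques minimise $R_{\rm pl}$ up to a factor $1+o(1)$, as $D$, $K/D$ and $TD/(K\ln D)$ tend to infinity (Theorems 4.3 and 5.2).
4. There are regular graphs of every degree $d\ge2$ on which, for each $T\ge K$, TS-N has regret $\Omega(\sqrt{KT})$ under some i.i.d. prior (Theorem 5.3).

## 4 Lower bounds

We use the planted prior of Auer et al. (2002), with worthless arms outside $U$ as in Mannor and Shamir (2011). The usual analysis counts observations. This cannot produce a factor $\ln D$, since $O(K/\Delta^2)$ well-chosen observations locate the planted arm with constant probability (Even-Dar, Mannor, and Mansour 2006).

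Such a search is efficient because it concentrates its observations on the arms that still look promising. We show that a fixed graph prevents this. Until an arm's likelihood ratio is nearly $D$, the neighbourhoods containing it are unlikely ever to carry much more than their initial likelihood mass, whatever the policy does.

**Lemma 4.1.** *Let $U\subseteq\mathcal V$ have $m$ arms, with $|\mathcal N_u\cap U|\le D$ for all $u\in U$. Fix a policy and a planted prior on $U$, and let $B$ be the expected number of plays outside $U$ in $T$ rounds. For all $M>1$, $0<\eta\le1$ and $0\le t<T$,*

$$\mathbb P(A_{t+1}=A^*)\le\frac1{\ln M}\left(\kappa t\,\frac{(1+\eta)D+M}{m}+\kappa B+\frac1e\right)+\frac Mm+D\exp\left(-\frac{2\eta^2D}{9M}\right).$$

*Proof.* Both sides are affine in the policy's randomisation, so we may take the policy to be deterministic. Let $P_v$ be the law given $A^*=v$, and let $P_0$ be the law when all arms of $U$ are Bernoulli$(\frac12)$. The likelihood ratio $L_t(v)$ of $P_v$ to $P_0$ on $h_t$ is a product of factors $1\pm2\Delta$, one for each observation of $v$. Let $X_t(v)$ be $L_t(v)$ frozen at the first time it is at least $M$. Then $0\le X_t(v)\le3M/2$.

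Call $u\in U$ *crowded* at time $t$ if

$$\sum_{w\in\mathcal N_u\cap U}X_t(w)>(1+\eta)D+M .$$

Let $\sigma_v$ be the first time at which $L_t(v)\ge M$ or some $u\in\mathcal N_v\cap U$ is crowded.

*Step 1: crowding is rare.* Work under $P_v$. For $w\in U\setminus\{v\}$, continue the frozen product along the whole tape of $w$. This is a bounded martingale, so it has a limit $\xi_w\in[0,3M/2]$ with mean $1$. The $\xi_w$ depend on different tapes and are therefore independent. The unread entries are fresh given $h_t$, so $X_t(w)=E_v[\xi_w\mid h_t]$.

Fix $u\in\mathcal N_v\cap U$, and let $Y_t$ and $Y_\infty$ be the sums of $X_t(w)$ and of $\xi_w$ over $w\in(\mathcal N_u\cap U)\setminus\{v\}$. Then $Y_t=E_v[Y_\infty\mid h_t]$. Put $b=3M/2$ and $\theta=\ln(1+\eta)$. Independence and convexity give $E_ve^{\theta Y_\infty/b}\le e^{\eta D/b}$. By Jensen's inequality and Doob's maximal inequality,

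$$P_v\Big(\sup_tY_t>(1+\eta)D\Big)\le\exp\Big(-\frac Db\big((1+\eta)\ln(1+\eta)-\eta\big)\Big)\le\exp\Big(-\frac{2\eta^2D}{9M}\Big).$$

If $\sigma_v<\infty$ and $L_{\sigma_v}(v)<M$, then this event occurs for one of at most $D$ arms $u$. Hence

$$P_v\big(\sigma_v<\infty,\ L_{\sigma_v}(v)<M\big)\le D\exp\big(-2\eta^2D/(9M)\big).\tag{4.1}$$

*Step 2: evidence accumulates slowly.* Let $\Lambda_v=L_{t\wedge\sigma_v}(v)$. Under $P_v$, each observation of $v$ adds $\kappa$ to $\ln L(v)$ in expectation, so

$$E_v\ln\Lambda_v=\kappa\sum_{s<t}P_v(s<\sigma_v,\ A_{s+1}\in\mathcal N_v).$$

Average over $v\in U$. Plays outside $U$ contribute at most $\kappa B$. For plays inside $U$, a change of measure gives

$$\sum_{v\in U}P_v(s<\sigma_v,\ A_{s+1}\in\mathcal N_v\cap U)=E_0\Big[\mathbf 1\{A_{s+1}\in U\}\sum_{v\in\mathcal N_{A_{s+1}}\cap U}X_s(v)\,\mathbf 1\{s<\sigma_v\}\Big].$$

If $A_{s+1}$ is crowded at time $s$, every term of the inner sum vanishes. Otherwise that sum is at most $(1+\eta)D+M$. Therefore

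$$\frac1m\sum_{v\in U}E_v\ln\Lambda_v\le\kappa t\,\frac{(1+\eta)D+M}m+\kappa B.\tag{4.2}$$

The negative part satisfies $E_v(\ln\Lambda_v)^-=E_0[\Lambda_v(\ln\Lambda_v)^-]\le1/e$. It follows that

$$P_v(\Lambda_v\ge M)\le\frac{E_v\ln\Lambda_v+1/e}{\ln M}.\tag{4.3}$$

*Step 3: without evidence, the planted arm is rarely played.* On $\{\sigma_v>t\}$ we have $L_t(v)<M$, so

$$P_v(\sigma_v>t,\ A_{t+1}=v)\le M\,P_0(A_{t+1}=v).$$

The average of the right side over $v\in U$ is at most $M/m$. The average of $P_v(\sigma_v\le t)$ is bounded by (4.1)–(4.3). Adding the two bounds proves the lemma. ∎

**Proposition 4.1.** *Let $U$ be as in Lemma 4.1, with $m\ge2$ and $1\le D\le m$. Suppose that $U=\mathcal V$ or that $T\ge(m/D)^3\ln(2D)$. Then, for some planted prior on $U$, every policy has $\mathbb E\,\mathcal L\ge c\,\Phi(m,D,T)$.*

*Proof.* Suppose first that $m<10^4$, and take $\Delta=1/(4\sqrt T)$. For $v\ne w$, the relative entropy between $P_v$ and $P_w$ is at most $5T\Delta^2$ by (2.1), even if all rewards are revealed. Pinsker's inequality gives $P_v(A_t=v)+P_w(A_t=w)\le\frac32$. Averaging over pairs, $\mathbb P(A_t=A^*)\le\frac34$. So $\mathbb E\,\mathcal L\ge\sqrt T/16$, whereas $\Phi(m,D,T)\le100\sqrt T$.

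Now let $m\ge10^4$, and set

$$D'=\max\{D,10^4\},\qquad H=\frac{m\ln D'}{D'},\qquad\Delta=\tfrac1{10}\min\{1,\sqrt{H/T}\}.$$

Since $H\ge c\,m\ln(2D)/D$, it suffices to show that $\mathbb E\,\mathcal L\ge\Delta T/2$. A play outside $U$ costs at least $\frac12$, so we may assume $B\le\Delta T$.

Apply Lemma 4.1 with $D'$ in place of $D$, $\eta=1$ and $M=\sqrt{D'}$. As $m\ge D'\ge10^4$, the terms not involving $\kappa$ add up to less than $0.1$. By (2.1),

$$\mathbb P(A_{t+1}=A^*)\le\frac{18\Delta^2T}{H}+\frac{6\Delta^2B}{\ln D'}+0.1 .$$

The first term is at most $0.18$. The second vanishes if $U=\mathcal V$. Otherwise it is at most

$$\frac{6\Delta^3T}{\ln D'}\le0.006\sqrt{\frac{(m/D')^3\ln D'}{T}}\le0.006,$$

because $x^{-3}\ln(2x)$ decreases on $[1,\infty)$. In every round, then, the policy misses $A^*$ with probability at least $\frac12$. ∎

**Theorem 4.1 (Maximum degree).** *Let $1\le D\le K$. If $|\mathcal N_a|\le D$ for all $a$, then $R_{\rm iid}(G,T)\ge c\,\Phi(K,D,T)$ for all $T\ge1$.*

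*Proof.* Take $\Delta$ from Proposition 4.1 with $U=\mathcal V$. Let each arm independently be Bernoulli$(\frac12+\Delta)$ with probability $1/K$, and Bernoulli$(\frac12)$ otherwise. With probability $(1-1/K)^{K-1}\ge1/e$, exactly one arm is of the first kind. Conditionally on this event the prior is the planted one, and on its complement the regret is nonnegative. ∎

**Theorem 4.2 (Turán theorem for regret).** *Let $1\le D\le K$ and $T\ge(K/D)^3\ln(2D)$. Among graphs on $K$ vertices with at most $K(D-1)/2$ edges,*

$$c\sqrt{\frac{TK\ln(2D)}D}\ \le\ \min_GR_{\rm all}(G,T)\ \le\ C\sqrt{\frac{TK\ln(2D)}D}.$$

*The upper bound is attained by disjoint cliques. The same bounds hold for the minimax regret.*

*Proof.* For the upper bound, use cliques of size $\lfloor D\rfloor$ and at most one smaller clique. There are at most $4K/D$ of them, and (3.1) applies to every instance.

For the lower bound, let $U=\{a:|\mathcal N_a|\le2D\}$. Markov's inequality gives $m=|U|>K/2$, so $m\ge2$. Put $D_U=\min\{2D,m\}$. We claim that

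$$\frac{m\ln(2D_U)}{D_U}\ge\frac{K\ln(2D)}{8D},\qquad\Big(\frac m{D_U}\Big)^3\ln(2D_U)\le\Big(\frac KD\Big)^3\ln(2D).$$

Both are immediate if $D_U=2D$. If $D_U=m$, the first follows from $K/D<4$ and $\ln(2m)\ge\ln K\ge\frac12\ln(2D)$. The second follows from $\ln(2m)\le\ln(2K)\le(K/D)^3\ln(2D)$. Now apply Proposition 4.1 with $D_U$. At these horizons the minimum defining $\Phi$ is its second term. ∎

**Remark 4.1.** Theorem 4.2 needs some restriction on the horizon. A star has average degree below $2$, and exploring through its centre gives regret $\tilde O(T^{2/3})$ (Kocák and Carpentier 2023).

A larger threshold $M$ gives an explicit constant.

**Theorem 4.3 (Leading constant).** *Let $D\le K$ and $H=K\ln D/D$. Suppose that $D\to\infty$ and $T/H\to\infty$. Uniformly over graphs with $|\mathcal N_a|\le D$ for all $a$,*

$$R_{\rm pl}(G,T)\ge(1-o(1))\sqrt{\tfrac4{27}HT}.$$

*Proof.* Take $\Delta=\sqrt{H/(3T)}$, so that $\kappa=(\frac23+o(1))H/T$. Lemma 4.1, with $U=\mathcal V$, $\eta=1/\ln D$ and $M=D/\ln^4D$, gives

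$$\mathbb P(A_{t+1}=A^*)\le\frac{2t}{3T}+o(1)$$

uniformly in $t<T$. Summing over $t$, we obtain $\mathbb E\,\mathcal L\ge(\frac23-o(1))\Delta T$. ∎

**Remark 4.2.** For $K/D$ disjoint cliques and a planted prior, (1.1) equals $\sqrt{TK\ln K/(2D)}$. If $\ln D\sim\ln K$, this is asymptotically $\sqrt{27/8}<1.84$ times the bound of Theorem 4.3. That bound holds for every policy on every graph of the same maximum degree.

## 5 Algorithms and analysis

We describe two policies. The first matches Theorem 4.1 on all regular graphs, and the second matches the constant of Theorem 4.3 on disjoint cliques. After analysing them we turn to TS-N.

### 5.1 The Screen-N policy

The policy is given $K$, $T$ and a number $D\ge1$ such that $|\mathcal N_a|\ge D$ for all $a$. Let $k=K/D$. The policy draws a uniformly random bijection $\varphi:\{1,\dots,K\}\to\mathcal V$ and refers to the arm $\varphi(i)$ by its *label* $i$.

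It deliberately discards surplus observations. Under an exchangeable prior, this keeps the set of surviving arms uniformly distributed over the graph, so the survivors continue to observe one another.

> **Procedure** Sample$(S,n)$
>
> 1. If $|S|>16k$, play $\lceil8nk\rceil$ labels drawn independently and uniformly from $S$.
> 2. For each $i\in S$ in turn, play $i$ until it has been observed at least $n$ times during this call.
> 3. For each $i\in S$, return the mean $\hat\mu_i$ of its first $n$ observations during this call.

Put $\ell=\ln(2D)$ and $\varepsilon=\sqrt{k\ell/T}$. If $\varepsilon\ge1$, the policy plays arbitrarily. Otherwise let

$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad\varepsilon_j=2^j\varepsilon,\qquad n_j=\lceil4(\ell+j)/\varepsilon_j^2\rceil .$$

We also use the bandit policy MOSS. Its expected regret over $N\ge m$ rounds, on $m$ arms with rewards in $[0,1]$, is at most $49\sqrt{mN}$ (Audibert and Bubeck 2009).

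> **Algorithm 1** Screen-N (stopped after round $T$)
>
> Set $S_J=\{1,\dots,K\}$. For $j=J,J-1,\dots,0$:
>
> 1. Call Sample$(S_j,n_j)$. Let $Q_j$ consist of the $\min\{\lceil k\rceil,|S_j|\}$ labels with the largest returned means, breaking ties by label.
> 2. Run MOSS on $Q_j$ for $\lceil k\rceil n_j$ rounds, ignoring side observations. Let $b_j$ be the label played in a uniformly chosen one of these rounds.
> 3. Call Sample$(S_j,n_j)$ again, and set $S_{j-1}=\{i\in S_j:\hat\mu_i\ge\hat\mu_{b_j}-\varepsilon_j\}$.
>
> Play $b_0$ in all remaining rounds.

Eliminating against a separately chosen leader follows Karnin, Koren, and Somekh (2013). Collecting side observations by uniform play within the active set follows Cohen, Hazan, and Koren (2016).

### 5.2 The Sweep policy

This policy is for $k=K/D$ disjoint cliques of size $D$ and a planted prior on $\mathcal V$ with known $\Delta$. Let $\eta=(\ln D)^{-1/3}$ and $n=\lceil(1+2\eta)\ln D/\kappa\rceil$. Likelihood ratios compare Bernoulli$(\frac12+\Delta)$ with Bernoulli$(\frac12)$.

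> **Algorithm 2** Sweep
>
> Visit the cliques in cyclic order. On each visit:
>
> 1. Play in the clique for $n$ rounds, and compute the likelihood ratio of each of its arms from these rounds.
> 2. If the largest ratio is at least $D^{1+\eta}$, *test* the corresponding arm: play it until the likelihood ratio of the test rounds falls below $1/D$.

### 5.3 Analysis of the Screen-N policy

Fix an exchangeable prior. The labelled instance $(\nu_{\varphi(i)})_i$ is then independent of $\varphi$. We condition on the labelled instance and write $\mu_i$ for the mean of label $i$. We bound the regret of all phases run to completion, followed by $T$ plays of $b_0$. This can only overestimate $\mathcal L$.

Give each label a separate tape for each call of Sample and each run of MOSS, and draw ignored observations from further tapes. The means returned by Sample are averages of the first $n$ entries of its tapes, whatever $\varphi$ may be. Consequently, the whole sequence $(S_j,Q_j,b_j)_j$ is independent of $\varphi$.

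**Lemma 5.1.** *Condition on this sequence. In a call Sample$(S,n)$ with $n\ge\ln D$, each $i\in S$ is played at most $16n\min\{1,k/|S|\}$ times in expectation.*

*Proof.* Let $m=|S|$. If $m\le16k$, then $i$ is played at most $n$ times, which suffices.

Let $m>16k$, and put $Z=|\mathcal N_{\varphi(i)}\cap\varphi(S)|$. Given $\varphi(i)$, the variable $Z-1$ is hypergeometric. The conditional variance of $Z$ is thus at most its conditional mean, and that mean is at least

$$1+\frac{(m-1)(D-1)}{K-1}\ge\frac{mD}K=\frac mk .$$

(The inequality is linear in $m$ and holds at $m=1$ and $m=K$.) Chebyshev's inequality gives $\mathbb P(Z<m/(2k))\le4k/m$.

If $Z\ge m/(2k)$, the number of observations of $i$ in step 1 is binomial with mean at least $4n$. By the Chernoff bound, it is below $n$ with probability at most $e^{-n}\le1/D\le k/m$.

So $i$ is played at most $5nk/m$ times in expectation in step 2. It is played at most $9nk/m$ times in expectation in step 1. ∎

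**Lemma 5.2.** *For $0\le j\le J$, we have $\mathbb E[\mu_*-\mu_{b_j}]\le62\,\varepsilon_j$.*

*Proof.* For two distinct labels in a call with sample size $n$, and $x\ge0$, Hoeffding's inequality gives

$$\mathbb P\big(\hat\mu_i-\hat\mu_{i'}\ge\mu_i-\mu_{i'}+x\big)\le e^{-nx^2}.\tag{5.1}$$

Let $i_j$ be a best label in $S_j$, and let $Y=\mu_{i_j}-\max_{i\in Q_j}\mu_i$. If $Y\ge x>0$, then at least $k$ labels with mean at most $\mu_{i_j}-x$ scored at least as well as $i_j$ in step 1. By (5.1) and Markov's inequality, this has probability at most $(K/k)e^{-n_jx^2}=De^{-n_jx^2}$. Integrating,

$$\mathbb EY^2\le\frac{1+\ln D}{n_j}\le\varepsilon_j^2 .$$

The guarantee for MOSS gives $\mathbb E[\max_{i\in Q_j}\mu_i-\mu_{b_j}]\le49/\sqrt{n_j}\le30\varepsilon_j$. Hence

$$\mathbb E[\mu_{i_j}-\mu_{b_j}]\le31\varepsilon_j.\tag{5.2}$$

Step 3 always keeps $b_j$. Given everything before it, it removes $i_j$ with probability at most $e^{-n_j\varepsilon_j^2}\le4^{-j}$. Therefore

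$$\mathbb E[\mu_{i_j}-\mu_{i_{j-1}}]\le4^{-j}\cdot31\varepsilon_j=31\cdot2^{-j}\varepsilon .$$

Since $\mu_{i_J}=\mu_*$, summing gives $\mathbb E[\mu_*-\mu_{i_j}]\le31\varepsilon$ for every $j\ge0$. Add (5.2). ∎

**Theorem 5.1 (Minimum degree).** *If $|\mathcal N_a|\ge D\ge1$ for all $a$, then Screen-N has $\mathbb E\,\mathcal L\le C\,\Phi(K,D,T)$ for every exchangeable prior and every $T\ge1$.*

*Proof.* If $\varepsilon\ge1$, then $\Phi=T$ and there is nothing to prove. Otherwise $\varepsilon_j<2$ for all $j\le J$, so $\ln D\le n_j\le10(\ell+j)/\varepsilon_j^2$. By Lemma 5.1, each call of Sample in phase $j$ has expected regret at most $16n_j\,\mathbb EW_j$, where

$$W_j=\min\{1,k/|S_j|\}\sum_{i\in S_j}(\mu_*-\mu_i).$$

In the first phase, $W_J\le k\le k\varepsilon_J$. For $j<J$, write $b=b_{j+1}$, $\delta=\varepsilon_{j+1}$ and $n=n_{j+1}$. Then

$$W_j\le k(\mu_*-\mu_b+2\delta)+\sum_{i\in S_j}(\mu_b-\mu_i-2\delta)^+ .$$

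By (5.1), a label of $S_{j+1}$ with $\mu_b-\mu_i=2\delta+x$, where $x>0$, survives into $S_j$ with conditional probability at most $e^{-n(\delta+x)^2}$. Its expected contribution to the last sum is at most

$$e^{-n\delta^2}\,xe^{-2n\delta x}\le\frac1D\cdot\frac1{2en\delta}\le\frac\delta D .$$

That sum therefore has expectation at most $k\delta$. With Lemma 5.2, we get $\mathbb EW_j\le65k\delta=130k\varepsilon_j$.

The run of MOSS in phase $j$ has expected regret $\lceil k\rceil n_j\,\mathbb E[\mu_*-\mu_{b_j}]\le124kn_j\varepsilon_j$. The final plays of $b_0$ cost at most $62\varepsilon T$. In total,

$$\mathbb E\,\mathcal L\le\frac{Ck}\varepsilon\sum_{j\ge0}(\ell+j)2^{-j}+62\varepsilon T\le C\sqrt{k\ell T}.\qquad∎$$

Theorems 4.1 and 5.1 together settle the regular case.

**Corollary 5.1.** *For every $d$-regular graph $G$ on $K\ge2$ vertices and every $T\ge1$,*

$$c\,\Phi(K,d+1,T)\le R_{\rm iid}(G,T)\le R_{\rm ex}(G,T)\le C\,\Phi(K,d+1,T).$$

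**Remark 5.1.** The cases $d=0$ and $d=K-1$ recover the bandit rate $\sqrt{KT}$ and the full-information rate $\sqrt{T\ln K}$. The balanced complete bipartite graph also has the full-information rate under exchangeable priors, although $\alpha=\chi(\overline G)=K/2$.

**Remark 5.2 (Random graph models).** The two theorems also match whenever all degrees are within a constant factor of each other. This covers two of the models simulated by Tossou et al., with high probability, provided that the expected degree $\bar d$ satisfies $\bar d/\ln K\to\infty$.

For Erdős–Rényi graphs with edge probability $p$, we obtain $R_{\rm ex}=\Theta(\min\{T,\sqrt{T\ln(\bar d)/p}\})$. For planted partitions into $r\ge2$ equal cliques, with cross-edge probability $q$,

$$R_{\rm ex}=\Theta\Big(\min\Big\{T,\sqrt{T\min\{r,1/q\}\ln\bar d}\Big\}\Big).$$

Under exchangeable priors, the $\sqrt r$ growth suggested by (1.1) thus stops at $r\approx1/q$.

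### 5.4 Analysis of the Sweep policy

**Theorem 5.2.** *Let $G$ consist of $k=K/D$ disjoint cliques of size $D$, and let $H=K\ln D/D$. If $D\to\infty$ and $k\to\infty$, then, uniformly in $T$,*

$$R_{\rm pl}(G,T)\le(1+o(1))\sqrt{\tfrac4{27}HT}.$$

*Proof.* All estimates below are uniform in $\Delta\in(0,\frac14]$. Run Sweep forever, and let $N$ be the number of rounds in which it does not play $A^*$.

The likelihood ratio of an arm other than $A^*$ has mean $1$. In any visit, the probability that some such arm reaches $D^{1+\eta}$ is therefore at most $D^{-\eta}$. When such an arm is tested, its log-likelihood ratio has drift $-\kappa'$ and never falls below $-\ln(2D)$. By optional stopping, the test lasts at most $\ln(2D)/\kappa'\le3n$ rounds in expectation.

In a visit to the clique of $A^*$, the log-likelihood ratio of $A^*$ has mean at least $(1+2\eta)\ln D$. By (2.1), its variance is at most $25n\Delta^2/4=O(\ln D)$. By Chebyshev's inequality, it misses the threshold with probability $O(1/(\eta^2\ln D))=o(1)$. A test of $A^*$ ever ends with probability at most $1/D$, since the reciprocal of its likelihood ratio is a nonnegative martingale of mean $1$.

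Each visit to the right clique thus ends the search for good with conditional probability $1-o(1)$. The expected number of visits after the first such visit is $o(k)$, and the expected total length of tests of wrong arms is $o(kn)$.

The position of the right clique in the cycle can be written as $\lceil k\zeta\rceil$, with $\zeta$ uniform on $[0,1]$. Put $x=H/(2\Delta^2T)$. By (2.1), $kn\le(1+o(1))xT$. Since $k\to\infty$, we conclude that

$$N\le\zeta xT+N',\qquad N'\ge0,\qquad\mathbb EN'\le\delta xT,$$

where $\delta=o(1)$. As $\Delta T=\sqrt{HT/(2x)}$,

$$\mathbb E\,\mathcal L\le\Delta\,\mathbb E\min\{T,N\}\le\sqrt{\frac{HT}2}\cdot\frac{\mathbb E\min\{1,\zeta x\}+\min\{1,\delta x\}}{\sqrt x}.$$

We have $\min\{1,\delta x\}/\sqrt x\le\sqrt\delta$. Also, $\mathbb E\min\{1,\zeta x\}$ equals $x/2$ for $x\le1$ and $1-1/(2x)$ for $x\ge1$. Its ratio to $\sqrt x$ is largest at $x=\frac32$, where it equals $\sqrt{8/27}$. ∎

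### 5.5 Analysis of the TS-N policy

In each round, TS-N draws an instance from the posterior given all observations, and plays an arm that is optimal for the draw. We break ties uniformly at random. This is exact Thompson sampling for the true prior, which is the policy covered by (1.1).

The star example of Lykouris, Tardos, and Wali (2020) relies on unequal degrees. In a regular graph with an i.i.d. prior, a similar imbalance has to be created by the policy itself. We arrange for TS-N to find a fairly good arm at once. Playing that arm rules out its neighbours, and these are exactly the arms through which the remaining candidates could have been explored cheaply.

**Theorem 5.3.** *Let $d\ge2$, and let $G$ be a disjoint union of complete bipartite graphs with $d$ vertices on each side, with $K$ vertices in total. For every $T\ge K$, there is an i.i.d. prior, with finitely supported rewards in $[0,1]$, under which TS-N has $\mathbb E\,\mathcal L\ge c\sqrt{KT}$.*

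*Proof.* Let $\Delta=\frac1{32}\sqrt{K/T}$ and $\beta=1/300$. There are three types of arm.

- A *plain* arm is Bernoulli$(\frac12)$.
- A *safe* arm always pays $\frac12+\Delta$.
- A *top* arm pays exactly $\frac12+2\Delta$ with probability $\Delta^2$, and otherwise is Bernoulli$(\frac12+2\Delta)$.

Independently, each arm is safe with probability $s=1/(2d)$. If it is not safe, it is top or plain with odds $\beta/K$ to $1$. The posterior is a product over arms, and one observation reveals whether an arm is safe.

Given the set $I$ of safe arms, let $P_0$ be the law under which all other arms are plain. For $v\notin I$, let $P_v$ be the law under which $v$ is the only top arm. Let $r_0$ and $r_v$ be the corresponding expected regrets of TS-N, and let $n_v$ be the number of plays of $v$. Call the pair $(I,v)$ *hard* if:

- $v\notin I$, the side of its component containing $v$ has a safe arm, and the opposite side has none;
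- $|I|\le20K/d$;
- $E_0n_v\le80T/K$.

*Step 1: hard pairs are common.* Draw $I$ from the prior and $v$ uniformly. The first condition holds with probability

$$(1-s)^{d+1}\big(1-(1-s)^{d-1}\big)\ge\tfrac14(1-e^{-1/4})\ge\tfrac1{20}.$$

By Markov's inequality, the other two fail with probabilities at most $1/40$ and $1/80$. So the pair is hard with probability at least $1/80$.

*Step 2: the neighbours of $v$ are rarely played.* Fix a hard pair and work under $P_0$. Let $i$ be a safe arm on the side of $v$, and let $W$ be the opposite side.

For $w\notin I$, let $L_t(w)$ be the likelihood ratio of top to plain, and set $L_t(w)=1$ for $w\in I$. The posterior odds that $w$ is top are at most $\beta L_t(w)/K$. Each observation of $w\notin I$ multiplies $L_t(w)$ by $(1-\Delta^2)(1\pm4\Delta)$, a factor of mean $1-\Delta^2$. Hence $K^{-1}\sum_wL_t(w)$ is a nonnegative supermartingale starting at $1$. Let $\sigma$ be the first time it is at least $4$. Then $P_0(\sigma\le T)\le\frac14$.

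Let $\tau$ be the first round in which an arm of $W$ is played. From then on, $i$ is known to be safe. For $\tau\le t<\sigma$, the draw in round $t+1$ contains no top arm with probability at least

$$\prod_w\big(1+\beta L_t(w)/K\big)^{-1}\ge e^{-4\beta}.$$

Conditionally on this event, each unobserved arm is independently drawn as safe with probability at most $2s=1/d$. The set $\tilde I$ of arms drawn as safe then has expected size at most $21K/d$. By Jensen's inequality,

$$P_0(A_{t+1}=i\mid h_t)\ge p:=\frac{e^{-4\beta}d}{21K}\qquad(\tau\le t<\sigma).\tag{5.3}$$

After round $\tau$, an arm of $W$ can be played only if it is drawn as top or as safe. We count the two cases separately.

The probability that some arm of $W$ is drawn as top is at most $F_t=(\beta/K)\sum_{u\in W}L_t(u)$. This is a nonnegative supermartingale with $F_0=\beta d/K$. Playing $i$ reveals all of $W$, so (5.3) gives $E_0[F_t-F_{t+1}\mid h_t]\ge p\Delta^2F_t$ for $\tau\le t<\sigma$. Summing,

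$$E_0\sum_{\tau\le t<\sigma\wedge T}F_t\le\frac{F_0}{p\Delta^2}=\frac{21\beta e^{4\beta}}{\Delta^2}\le\frac1{14\Delta^2}.$$

An arm $u\in W$ can be drawn as safe only while it is unobserved, and hence only before the first play of $i$. For $t\ge\tau$, given $h_t$ and that no top arm is drawn, the probability that $u$ is drawn as safe and played is at most

$$\frac1d\,\mathbb E\frac1{1+|\tilde I\setminus\{u\}|}\le\frac1d\,\mathbb E\frac1{|\tilde I|}.$$

The right side is $1/d$ times the conditional probability of playing $i$. Sum over $u\in W$ and over the rounds up to the first play of $i$. The expected number of plays of this kind is at most $1$.

Including round $\tau$, the arms of $W$ are therefore played at most $2+1/(14\Delta^2)$ times in expectation during the first $\sigma\wedge T$ rounds.

*Step 3: hard pairs cause regret.* The relative entropy from a plain arm to a top arm is

$$-\ln(1-\Delta^2)-\tfrac12\ln(1-16\Delta^2)\le12\Delta^2 .$$

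The arm $v$ is observed only when $v$ or an arm of $W$ is played. By the chain rule, the relative entropy from $P_0$ to $P_v$ on the history stopped at $\sigma\wedge T$ is at most

$$12\Delta^2\Big(2+\frac1{14\Delta^2}+\frac{80T}K\Big)\le2 .$$

If $P_0(n_v>T/2)\ge\frac14$, then $r_0\ge\Delta T/8$. Otherwise the event $\mathcal A=\{\sigma>T,\ n_v\le T/2\}$ has $P_0(\mathcal A)\ge\frac12$. It is determined by the stopped history, so data processing gives

$$2\ge\mathrm{kl}\big(P_0(\mathcal A),P_v(\mathcal A)\big)\ge\tfrac12\ln\frac1{P_v(\mathcal A)}-\ln2 .$$

Thus $P_v(\mathcal A)\ge e^{-4}/4$. Under $P_v$, every arm other than $v$ has gap at least $\Delta$. In both cases, $r_0+r_v\ge e^{-4}\Delta T/8$.

Given $I$, the prior probability of having no top arm is at least $e^{-\beta}\ge\frac12$. The probability that $v$ is the only top arm is $\beta/K$ times as large. Averaging over $I$ and using Step 1,

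$$\mathbb E\,\mathcal L\ge\frac\beta2\,\mathbb E\Big[\frac1K\sum_{v\notin I}(r_0+r_v)\Big]\ge\frac\beta2\cdot\frac1{80}\cdot\frac{e^{-4}\Delta T}8=c\sqrt{KT}.\qquad∎$$

**Remark 5.3.** Thompson sampling has Bayesian regret $O(\sqrt{KT})$ with no side observations at all (Bubeck and Liu 2013). In Theorem 5.3 we have $\chi(\overline G)=K/2$, so (1.1) is tight for TS-N up to a factor $O(\sqrt{\ln K})$. Under the same prior, Screen-N has regret $O(\sqrt{TK\ln d/d})$, which is $O(\sqrt{T\ln K})$ when $d=K/2$.

## 6 Conclusion

At long horizons, revealing $D$ arms per play through a fixed undirected graph reduces the worst-case bandit regret by a factor of order at most $\sqrt{D/\ln(2D)}$. Disjoint cliques achieve this reduction on every instance. Every regular graph achieves it under exchangeable priors, using a policy that knows the degree but not the edges. The clique cover bound of Tossou et al. is therefore within a small constant of the best possible on large cliques. On other regular graphs, under exchangeable priors, it can reflect a weakness of Thompson sampling that a different policy avoids.

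Our proofs use the fact that the graph is fixed, and the analysis of Screen-N also uses independence between arms. We have not determined the exchangeable regret up to constants for graphs with widely varying degrees, such as power law graphs. We also do not know whether disjoint cliques give the optimal leading constant beyond planted priors.
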